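\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\nL}[2]{\|#1\|_{L^2(#2)}}
\newcommand{\Ce}{C_{\mathrm{est}}}
\newcommand{\Cd}{C_{\mathrm{D}}}
\newcommand{\CB}{C_{\mathrm{B}}}
\newcommand{\CS}{C_{\mathrm{S}}}
\newcommand{\csep}{c_{\mathrm{sep}}}
\newcommand{\Bras}{B_{\text{\rm RAS-imp}}}
\newcommand{\Bhyb}{B_{\mathrm{hybrid}}}
\newcommand{\Rt}{\tilde{R}_i^T}

\title{An Elementary Proof of the Contraction Theorem for the\\
Edge Multiscale Space based Hybrid Schwarz Preconditioner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

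\begin{abstract}
In this work, we give a short proof of the convergence theorem of Fu, Gong, Li
and Wang [arXiv:2408.08198] for the edge multiscale space based hybrid Schwarz
(EMs-HS) preconditioner. The theorem concerns linear finite elements of mesh size
$h$ for the Helmholtz impedance problem with wavenumber $k$ on a convex polygon or
polyhedron, and subdomains of size $H$ with overlap $\delta$. It bounds the norm
of the error transfer operator by $1/2$, provided that the subdomains resolve the
wavelength, $hk^2$ and $kH^2/\delta$ are small enough, and the level $\ell$ of the
edge spaces exceeds a logarithmic threshold. As in the original statement, the
constants in these conditions are independent of $(h,k,H)$ but have no prescribed
values.

We observe that these hypotheses make the level-$\ell$ grid on each subdomain
boundary finer than the finite element mesh. The coarse space, whose basis is
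computed on that mesh, then contains every error left by the one-level method. One
duality identity shows that the coarse problem is uniquely solvable. Hence, under
the hypotheses of the theorem, the error transfer operator is in fact zero. Besides
the solvability of the fine problem, the proof uses only Friedrichs' inequality and
scaling on a single element.
\end{abstract}

\noindent\textbf{AMS subject classifications:} 65F08, 65F10, 65N55

\noindent\textbf{Key words:} Helmholtz equation, hybrid Schwarz preconditioner,
edge multiscale space, complete coarse space

\section{Introduction}

Finite element discretizations of the Helmholtz equation with a large wavenumber
$k$ lead to large indefinite linear systems, for which iterative solvers are hard to
analyze. Without coercivity, even the solvability of the subproblems in a domain
decomposition method requires an argument. A standard one-level method is the
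restricted additive Schwarz method with local impedance conditions (RAS-imp)
\cite{KimnSarkis,GongGrahamSpence}. To exchange information among many subdomains,
it is combined with a coarse solver.

Several two-level methods now have a wavenumber-explicit theory. Hu and Li
\cite{HuLi} and Ma, Alber, Scheichl and Zhang \cite{MASZ} use spectral coarse
spaces, Lu, Xu, Zheng and Zou \cite{LXZZ} use localized orthogonal decomposition,
and Galkowski and Spence \cite{GalkowskiSpence} give an abstract framework. The
EMs-HS preconditioner $\Bhyb$ of Fu, Gong, Li and Wang \cite{FGLW} uses the edge
multiscale space of \cite{FLCG}, which is built from Helmholtz harmonic extensions
of hierarchical bases up to level $\ell$ on the subdomain boundaries. Their main
result \cite[Theorem 5.1]{FGLW} is the bound $\|I-\Bhyb A\|\le 1/2$ for the discrete
Helmholtz operator $A$, under conditions on $\ell$, the fine and coarse mesh sizes
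$h$ and $H$, and the overlap $\delta$.

The proof in \cite{FGLW} is based on approximation theory. It combines estimates in
fractional Sobolev spaces, interior estimates obtained in \cite{FLCG} by the
transposition method, a stability bound for the local impedance solves from
\cite{HuLi}, a $k$-explicit discrete inf-sup condition, and quasi-optimality of the
coarse projection. Later work follows the same route. The fully discrete analysis
\cite{FGLW2} proves contraction under revised conditions, and adds a finite element
theory of very weak solutions. The paper \cite{FGLL} changes the local boundary
conditions, and analyzes the resulting preconditioner by low-regularity boundary
estimates. The review \cite{FuLi} identifies an $L^2$ estimate and a Caccioppoli
inequality for discrete harmonic functions as the two key ingredients in the
analysis of edge multiscale spaces. One may ask how much of this is needed for the
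theorem of \cite{FGLW}.

In this work, we prove that theorem without any of these estimates. The starting
point is that its level condition, once exponentiated, reads
\begin{equation}\label{eq:intro}
2^{\ell}\ \ge\ C\,\frac{H}{h}\,\frac{1}{(kH)^{2}(k\delta)^{4}},
\end{equation}
while its condition on $H$ bounds $kH$ and $k\delta$ from above. Thus, in the whole
parameter range of the theorem, from minimal to generous overlap, the edge grid of
width about $2^{-\ell}H$ resolves the fine mesh. The coarse space then contains all
local discrete Helmholtz harmonic functions, weighted by the partition of unity
(Lemma \ref{lem:complete}), and the error after one RAS-imp step is a sum of such
functions (Lemma \ref{lem:local}). It only remains to show that the coarse problem
has a trivial kernel (Lemma \ref{lem:coarse}). This gives Theorem \ref{thm:main},
which has the hypotheses of \cite[Theorem 5.1]{FGLW} and the stronger conclusion
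$\Bhyb=A^{-1}$. The constants in those hypotheses are not specified in \cite{FGLW},
and we take them large enough; see Remark \ref{rm:constants}. Our argument says
nothing about levels with $2^\ell\ll H/h$. By \eqref{eq:intro}, these lie outside
the theorem of \cite{FGLW} as well. We do not reprove the later theorems of
\cite{FGLW2,FGLL}.

Several ingredients are known. The principle that a sufficiently rich, or
\emph{complete}, coarse space turns a two-level Schwarz method into a direct solver
appears in the work of Gander, Loneland and Rahman \cite{GLR} and of Gander and Song
\cite{GanderSong}. The local harmonicity of the RAS-imp error is
\cite[Lemma 4.1]{HuLi}. Lemma \ref{lem:coarse} is the uniqueness part of the duality
argument of Schatz \cite{Schatz}, applied with the splitting into bubble and
harmonic parts used in \cite{FLCG,FGLW}. We prove each of these in the form needed.
Our contribution is the observation that the hypotheses of \cite{FGLW} force the
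coarse space to be complete, and the resulting proof, which needs no approximation
property of the edge spaces.

Section \ref{sec:fem} describes the discrete problem, Section \ref{sec:schwarz} the
preconditioner, and Section \ref{sec:coarse} the coarse space. The theorem is proved
in Section \ref{sec:conv}. We keep the notation of \cite{FGLW} where possible. All
function spaces are complex, $(v,w)_D:=\int_D v\overline{w}$, and
\[
\|v\|_V^2:=\nL{\nabla v}{\Omega}^2+k^2\nL{v}{\Omega}^2 .
\]
Operator norms are induced by $\|\cdot\|_V$. We write $a\lesssim b$ if $a\le Cb$
with $C$ independent of $(h,k,H,\delta,\ell)$, and $a\simeq b$ if
$a\lesssim b\lesssim a$.

\section{The Helmholtz problem and its discretization}\label{sec:fem}

Let $\Omega\subset\mathbb{R}^d$, $d\in\{2,3\}$, be a bounded convex polygon or
polyhedron, and let $k\ge k_0>0$. The equation $-\Delta u-k^2u=f$ in $\Omega$, with
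$\partial_n u+\mathrm{i}ku=g$ on $\partial\Omega$, has the sesquilinear form
\begin{equation}\label{eq:form}
a(v,w):=(\nabla v,\nabla w)_\Omega-k^2(v,w)_\Omega+\mathrm{i}k(v,w)_{\partial\Omega}.
\end{equation}
Let $V_h$ be the space of continuous piecewise linear functions on a quasi-uniform
triangulation $\mathcal{T}_h$ of mesh size $h$. By quasi-uniformity, distinct nodes
are at least $\csep h$ apart for a fixed $\csep>0$, and every linear function $v$ on
an element $T\in\mathcal{T}_h$ satisfies the scaling relations
\begin{equation}\label{eq:scaling}
\nL{v}{T}^2\simeq |T|\sum_{x\text{ vertex of }T}|v(x)|^2,
\qquad
\nL{\nabla v}{T}\lesssim h^{-1}\nL{v}{T}.
\end{equation}
Define $A:V_h\to V_h'$ by $\langle Av,w\rangle:=a(v,w)$, where $V_h'$ is the space of
conjugate linear functionals on $V_h$. The solvability of the discrete problem is
classical; see \cite[Proposition 8.2.7]{Melenk}, and also \cite{Wu}, where only
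$h^2k^3$ is required to be small.

\begin{theorem}[Solvability of the fine problem]\label{thm:fine}
There is a constant $C_0>0$, independent of $h$ and $k$, such that $A$ is invertible
whenever $hk^2\le C_0$.
\end{theorem}

We shall not need any bound on $A^{-1}$.

\section{The hybrid Schwarz method}\label{sec:schwarz}

Let $\{K_i\}_{i=1}^N$ be a coarse mesh of size $H$ that is refined by
$\mathcal{T}_h$. The subdomain $\Omega_i$ is the interior of the union of the closed
fine elements within distance $\delta_i>0$ of $K_i$, and $\delta:=\min_i\delta_i$.
As in \cite{FGLW}, the subdomains have diameters comparable to $H$, and each point
lies in at most $\Lambda$ of them. We leave aside the trivial case in which every
$\Omega_i$ equals $\Omega$. Since $\delta_i\le\operatorname{diam}\Omega_i$ whenever
$\Omega_i\ne\Omega$, there is a fixed $\Cd$ with
\begin{equation}\label{eq:diam}
\delta\le\max_i\operatorname{diam}\Omega_i\le \Cd H .
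\end{equation}
Let $C_{\mathrm{poin}}$ be the smallest constant such that
$\nL{w}{\Omega_i}^2\le C_{\mathrm{poin}}H^2\nL{\nabla w}{\Omega_i}^2$ for all $i$ and
all $w\in H^1_0(\Omega_i)$. Friedrichs' inequality gives
$C_{\mathrm{poin}}\le\Cd^2$.

\begin{assumption}[Scale resolution, {\cite[Assumption 3.1]{FGLW}}]\label{ass:res}
There holds $C_{\mathrm{poin}}(kH)^2<1$.
\end{assumption}

This assumption is in force from now on, and we set
$\Ce:=(1-C_{\mathrm{poin}}(kH)^2)^{-1}\ge1$. The partition of unity
$\{\chi_i\}_{i=1}^N$ consists of Lipschitz functions on $\overline\Omega$ with
\begin{equation}\label{eq:chi}
\sum_{i=1}^N\chi_i=1,\qquad
\operatorname{supp}\chi_i\subset\overline\Omega_i,\qquad
|\chi_i|\le C_\infty,\qquad
|\nabla\chi_i|\le C_{\mathrm{G}}\,\delta_i^{-1}.
\end{equation}

\subsection{The one-level preconditioner}

Let $V_{h,i}$ be the space of restrictions of functions in $V_h$ to
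$\overline\Omega_i$. Let $V_{h,i}^0$ be the subspace of those that vanish on
$\partial\Omega_i$; we call them bubbles. The form $a_i$ is \eqref{eq:form} with
$\Omega_i$ in place of $\Omega$, and $A_i:V_{h,i}\to V_{h,i}'$ is the associated
operator.

For $v\in V_{h,i}$, the prolongations $R_i^Tv\in V_h$ and $\Rt v\in V_h$ take the
values $v(x)$ and $\chi_i(x)v(x)$, respectively, at the nodes
$x\in\overline\Omega_i$, and vanish at all other nodes. The restriction
$R_i:V_h'\to V_{h,i}'$ is dual to $R_i^T$. Comparing nodal values, we find
\begin{equation}\label{eq:pou}
\sum_{i=1}^N\Rt(v|_{\Omega_i})=v,\qquad\forall v\in V_h .
\end{equation}
The RAS-imp preconditioner and the local Schwarz operators are
\[
\Bras:=\sum_{i=1}^N\Rt A_i^{-1}R_i,\qquad Q_i:=A_i^{-1}R_iA .
\]

For a bubble $w\in V_{h,i}^0$, the function $R_i^Tw$ is the extension of $w$ by zero,
and it vanishes on $\partial\Omega$. The boundary terms in $a$ and $a_i$ therefore
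drop out, and
\begin{equation}\label{eq:local}
a_i(v|_{\Omega_i},w)=a(v,R_i^Tw)=\overline{a(R_i^Tw,v)},\qquad\forall v\in V_h .
\end{equation}
By the definition of $C_{\mathrm{poin}}$ and Assumption \ref{ass:res}, every bubble
also satisfies
\begin{gather}
a_i(w,w)=\nL{\nabla w}{\Omega_i}^2-k^2\nL{w}{\Omega_i}^2
\ge\Ce^{-1}\nL{\nabla w}{\Omega_i}^2,\label{eq:coercive}\\
\nL{w}{\Omega_i}\le\min\{\Cd H,\,k^{-1}\}\,\nL{\nabla w}{\Omega_i}.
\label{eq:friedrichs}
\end{gather}

\begin{lemma}[Local problems]\label{lem:local}
Let Assumption \ref{ass:res} hold. Then each $A_i$ is invertible, and
\[
a_i(v|_{\Omega_i}-Q_iv,\,w)=0,\qquad\forall v\in V_h,\ w\in V_{h,i}^0 .
\]
\end{lemma}

\begin{proof}
If $A_iu=0$, then $a_i(u,u)=0$. The imaginary part of this equation shows that $u$ is
a bubble, so $u=0$ by \eqref{eq:coercive}. The second claim follows from
$a_i(Q_iv,w)=a(v,R_i^Tw)$ and \eqref{eq:local}.
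\end{proof}

\begin{lemma}[Weighted sums of bubbles]\label{lem:bubble}
Let Assumption \ref{ass:res} hold, and let $b_i\in V_{h,i}^0$ for $i=1,\dots,N$. Then
$b:=\sum_{i=1}^N\Rt b_i$ vanishes on $\partial\Omega$, and
\[
\|b\|_V\lesssim\frac{H}{\delta}\Big(\sum_{i=1}^N\nL{\nabla b_i}{\Omega_i}^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
The function $\Rt b_i$ is the zero extension of a bubble, so it vanishes outside
$\Omega_i$ and on $\partial\Omega$. Let $T\subset\overline\Omega_i$ be a fine element,
and let $c_T$ be the value of $\chi_i$ at one of its vertices. By \eqref{eq:chi}, at
every vertex $x$ of $T$,
\[
|(\Rt b_i)(x)|\lesssim|b_i(x)|,\qquad
|(\Rt b_i-c_Tb_i)(x)|\lesssim h\delta^{-1}|b_i(x)| .
\]
Since $|c_T|\le C_\infty$, the relations \eqref{eq:scaling} give
\[
\nL{\Rt b_i}{T}\lesssim\nL{b_i}{T},\qquad
\nL{\nabla\Rt b_i}{T}\lesssim\nL{\nabla b_i}{T}+\delta^{-1}\nL{b_i}{T}.
\]
Summing the squares over $T$, and using \eqref{eq:friedrichs} and \eqref{eq:diam}, we
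obtain $\|\Rt b_i\|_V\lesssim H\delta^{-1}\nL{\nabla b_i}{\Omega_i}$. Finally, the
finite overlap gives $\|b\|_V^2\le\Lambda\sum_i\|\Rt b_i\|_V^2$.
\end{proof}

\subsection{The two-level preconditioner}

Given a coarse space $V_{h,0}\subset V_h$, let $R_0^T:V_{h,0}\to V_h$ be the
inclusion, let $R_0$ be its dual, and set $A_0:=R_0AR_0^T$. If $A_0$ is invertible,
the hybrid preconditioner is
\[
\Bhyb:=R_0^TA_0^{-1}R_0(I-A\Bras)+\Bras .
\]
With $Q_0:=A_0^{-1}R_0A$, its error transfer operator factorizes as
\begin{equation}\label{eq:factor}
I-\Bhyb A=(I-R_0^TQ_0)(I-\Bras A).
\end{equation}
Since $Q_0R_0^T=A_0^{-1}A_0$, the factor $I-R_0^TQ_0$ vanishes on $V_{h,0}$.

\section{Coarse space}\label{sec:coarse}

The local and global discrete Helmholtz harmonic spaces are
\[
V_i^\partial:=\{v\in V_{h,i}:\ a_i(v,w)=0\ \ \forall w\in V_{h,i}^0\},
\qquad
V^\partial:=\sum_{i=1}^N\Rt V_i^\partial .
\]
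By \eqref{eq:coercive}, there is exactly one function in $V_i^\partial$ with any
prescribed values at the fine nodes on $\partial\Omega_i$. By \eqref{eq:pou} and
Lemma \ref{lem:local},
\begin{equation}\label{eq:range}
(I-\Bras A)v=\sum_{i=1}^N\Rt(v|_{\Omega_i}-Q_iv)\in V^\partial,
\qquad\forall v\in V_h .
\end{equation}

\subsection{Hierarchical edge spaces}

The boundary $\partial\Omega_i$ is divided into coarse edges (faces if $d=3$) of size
$O(H)$. That is, each is parametrized over $[0,1]^{d-1}$ with a Lipschitz constant
$\lesssim H$; for rectangular subdomains the parametrizations are affine. The
hierarchical bases up to level $\ell$ span the space $V_{i,\ell}$ of continuous
functions on $\partial\Omega_i$ that are piecewise linear (bilinear if $d=3$) on the
uniform parameter grid of width $2^{-\ell}$ on each coarse edge or face. We need only
the following properties of the nodal basis $\{\psi_{i,\ell}^j\}_j$ of $V_{i,\ell}$:
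for a fixed constant $C_\Gamma$,
\begin{equation}\label{eq:hats}
\psi_{i,\ell}^j\ge0,\qquad
\sum_j\psi_{i,\ell}^j=1\ \text{ on }\partial\Omega_i,\qquad
\operatorname{diam}(\operatorname{supp}\psi_{i,\ell}^j)\le C_\Gamma2^{-\ell}H .
\end{equation}

\subsection{The edge multiscale space}

The local multiscale basis functions solve $\Delta v+k^2v=0$ in $\Omega_i$ with
Dirichlet data in $V_{i,\ell}$. As in \cite[Section 4.2]{FGLW}, these problems are
solved by the finite element method. Thus, for $\psi\in V_{i,\ell}$, we denote by
$\mathcal{L}_i^{-1}\psi$ the function in $V_i^\partial$ that equals $\psi$ at the fine
nodes on $\partial\Omega_i$. Other ways of imposing the data are covered by Remark
\ref{rm:data}. Let $v^i\in V_{h,i}^0$ be the finite element solution of
$\Delta v^i+k^2v^i=1$. The coarse space of EMs-HS is
\begin{equation}\label{eq:V0}
V_{h,0}:=\sum_{i=1}^N\Rt\big(\mathcal{L}_i^{-1}V_{i,\ell}
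+\operatorname{span}\{v^i\}\big).
\end{equation}
Its generators need not be linearly independent. This does not affect $A_0$, which
is an operator on the space $V_{h,0}$.

\section{Convergence analysis}\label{sec:conv}

We first show that $V_{h,0}$ contains $V^\partial$ once the edge grid resolves the
fine mesh. Next, we show that the coarse problem is then uniquely solvable if
$kH^2/\delta$ is small. Finally, we check that the hypotheses of \cite{FGLW} imply
both requirements.

\begin{lemma}[Completeness of the coarse space]\label{lem:complete}
Let Assumption \ref{ass:res} hold, and set $\CS:=C_\Gamma/\csep$. If
\begin{equation}\label{eq:condS}
2^\ell>\CS\,H/h,
\end{equation}
then $V^\partial\subset V_{h,0}$.
\end{lemma}

\begin{proof}
Let $x$ be a fine node on $\partial\Omega_i$. By \eqref{eq:hats}, some
$\psi=\psi_{i,\ell}^j$ has $\psi(x)>0$. By \eqref{eq:condS}, the support of $\psi$ has
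diameter less than $\csep h$, so it contains no other fine node. Hence
$\mathcal{L}_i^{-1}\psi/\psi(x)$ is the function in $V_i^\partial$ that equals $1$ at
$x$ and $0$ at the other nodes on $\partial\Omega_i$. As $x$ varies, these functions
span $V_i^\partial$. Thus $\mathcal{L}_i^{-1}V_{i,\ell}=V_i^\partial$, and the claim
follows from \eqref{eq:V0}.
\end{proof}

\begin{lemma}[Solvability of the coarse problem]\label{lem:coarse}
There is a constant $\CB>0$, depending only on $\Cd$, $\Lambda$, $C_\infty$,
$C_{\mathrm{G}}$ and the constants in \eqref{eq:scaling}, with the following property.
Let Assumption \ref{ass:res} hold, let $A$ be invertible, and let
$V^\partial\subset V_{h,0}$. If
\begin{equation}\label{eq:condB}
\CB\Ce\,kH^2<\delta,
\end{equation}
then $A_0$ is invertible.
\end{lemma}

\begin{proof}
Let $u\in V_{h,0}$ satisfy $a(u,v_0)=0$ for all $v_0\in V_{h,0}$. We must show that
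$u=0$. The real part of $a(u,u)=0$ gives $\nL{\nabla u}{\Omega}=k\nL{u}{\Omega}$, so
$\|u\|_V=\sqrt2\,k\nL{u}{\Omega}$.

By the invertibility of $A$ and by \eqref{eq:coercive}, there are $z\in V_h$ and
$b_i\in V_{h,i}^0$ such that
\[
a(w,z)=(w,u)_\Omega\quad\forall w\in V_h,
\qquad
a_i(b_i,w)=(u,w)_{\Omega_i}\quad\forall w\in V_{h,i}^0 .
\]
For $w\in V_{h,i}^0$, identity \eqref{eq:local} gives
$a_i(z|_{\Omega_i},w)=\overline{a(R_i^Tw,z)}=(u,w)_{\Omega_i}$. Hence
$z|_{\Omega_i}-b_i\in V_i^\partial$. With $b:=\sum_i\Rt b_i$, it follows from
\eqref{eq:pou} that $z-b\in V^\partial\subset V_{h,0}$, and so $a(u,z-b)=0$. Since $b$
vanishes on $\partial\Omega$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:duality}
\nL{u}{\Omega}^2=a(u,z)=a(u,b)\le\|u\|_V\|b\|_V=\sqrt2\,k\nL{u}{\Omega}\|b\|_V .
\end{equation}
Taking $w=b_i$ in the equation for $b_i$, and using \eqref{eq:coercive} and
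\eqref{eq:friedrichs}, we get
$\nL{\nabla b_i}{\Omega_i}\le\Ce\Cd H\nL{u}{\Omega_i}$. By Lemma \ref{lem:bubble} and
the finite overlap, there is therefore a constant $\CB$ as in the statement with
\[
\sqrt2\,\|b\|_V\le\CB\Ce H^2\delta^{-1}\nL{u}{\Omega}.
\]
Now \eqref{eq:duality} gives
$\nL{u}{\Omega}^2\le\CB\Ce kH^2\delta^{-1}\nL{u}{\Omega}^2$, and $u=0$ by
\eqref{eq:condB}.
\end{proof}

\begin{proposition}[Exactness]\label{prop:exact}
Let $A$ be invertible, and let Assumption \ref{ass:res}, \eqref{eq:condS} and
\eqref{eq:condB} hold. Then $\Bhyb$ is well defined and $I-\Bhyb A=0$.
\end{proposition}

\begin{proof}
By Lemmas \ref{lem:local}, \ref{lem:complete} and \ref{lem:coarse}, the operators
$A_0,A_1,\dots,A_N$ are invertible and $V^\partial\subset V_{h,0}$. In
\eqref{eq:factor}, the right factor maps $V_h$ into $V^\partial$ by \eqref{eq:range},
and the left factor vanishes on $V_{h,0}$.
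\end{proof}

We can now prove \cite[Theorem 5.1]{FGLW}. Conditions \eqref{eq:condH} and
\eqref{eq:condL} below are conditions (5.10) and (5.11) of that paper. There, $C_1$
and $C_2$ are products of constants from upper bounds, of which only the existence
and the independence of $(h,k,H)$ are asserted. We fix any $C_1,C_2>0$ with
\begin{equation}\label{eq:constants}
C_1\ge\CB,\qquad 2^{10}\,C_1^6\,C_2^2>\CS\,\Cd^{10}.
\end{equation}
These requirements do not involve $(h,k,H,\delta,\ell)$.

\begin{theorem}\label{thm:main}
In the setting of Sections \ref{sec:fem}--\ref{sec:coarse}, let $hk^2\le C_0$, let
Assumption \ref{ass:res} hold, and let $C_1,C_2$ satisfy \eqref{eq:constants}. Suppose
that
\begin{align}
H&\le\delta^{1/2}\big(2kC_1\Ce^2\big)^{-1/2},\label{eq:condH}\\
\ell&\ge2\log_2\!\big(C_2\Ce\,\delta^{-1}H\,(kH)^{-3/2}(kh)^{-1/2}(k\delta)^{-1}\big)+4.
\label{eq:condL}
\end{align}
Then $\Bhyb$ is well defined and $\|I-\Bhyb A\|\le\frac12$. In fact, $I-\Bhyb A=0$.
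\end{theorem}

\begin{proof}
We verify the hypotheses of Proposition \ref{prop:exact}. The operator $A$ is
invertible by Theorem \ref{thm:fine}. Condition \eqref{eq:condH} says that
$2C_1\Ce^2kH^2\le\delta$. Since $C_1\ge\CB$ and $\Ce\ge1$, this implies
\eqref{eq:condB}. Since $\delta\le\Cd H$, it also implies $kH\le\Cd/(2C_1)$ and
$k\delta\le\Cd^2/(2C_1)$. Therefore \eqref{eq:condL} and \eqref{eq:constants} give
\begin{equation}\label{eq:key}
2^\ell\ \ge\ \frac{16\,C_2^2\,H^2}{\delta^2(kH)^3(kh)(k\delta)^2}
\ =\ \frac{16\,C_2^2}{(kH)^2(k\delta)^4}\,\frac{H}{h}
\ \ge\ \frac{2^{10}C_1^6C_2^2}{\Cd^{10}}\,\frac{H}{h}
\ >\ \CS\,\frac{H}{h},
\end{equation}
which is \eqref{eq:condS}.
\end{proof}

The proof is complete. The remarks below concern only the scope of the statement.

\begin{remark}[The constants]\label{rm:constants}
Completeness does not come from our choice of constants. First,
\eqref{eq:constants} allows any $C_2>0$ if $C_1$ is large enough. Second, if
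$\delta\le H$ and merely $C_1,C_2\ge1$, then the computation \eqref{eq:key} already
gives $2^\ell\ge1024\,H/h$.

Third, for large $k$, the estimates of \cite{FGLW} themselves imply completeness,
whatever the values of the constants $C_{\mathrm{ap}}$, $C_{\mathrm{b}}$ and
$C_\partial$ used there. Estimate (5.2) of that paper asserts that every element of
$V^\partial$ is approximated from $V^\partial\cap V_{h,0}$ with relative error at most
$\varepsilon:=C_{\mathrm{ap}}\Ce\delta^{-1}H2^{-\ell/2}$. The level condition there
says that $\varepsilon\le(4C_{\mathrm{b}}C_\partial\sigma)^{-1}$, where
$\sigma:=(kH)^{-3/2}(kh)^{-1/2}(k\delta)^{-1}\gtrsim k^{1/2}$. So $\varepsilon<1$ for
large $k$, and no proper subspace of $V^\partial$ achieves such an approximation.
\end{remark}

\begin{remark}[The size of $h$ and $\ell$]
The condition $hk^2\le C_0$ enters the proof only through the invertibility of $A$,
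and may be replaced by it. For $h\simeq k^{-3/2}$ and $\delta\simeq H\simeq k^{-1}$,
condition \eqref{eq:condL} requires $2^\ell\gtrsim k^{1/2}\simeq H/h$. The smaller
value $2^\ell\simeq k^{1/4}$ quoted for this case in \cite[Remark 5.1]{FGLW}
corresponds to omitting the factor $2$ in front of the logarithm, and does not
satisfy \eqref{eq:condL} for large $k$.
\end{remark}

\begin{remark}[The discrete Dirichlet data]\label{rm:data}
Nodal interpolation of the data in Section \ref{sec:coarse} is not essential. If the
refinement of the edge grids is stopped when they coincide with the fine boundary
mesh, then $\mathcal{L}_i^{-1}V_{i,\ell}=V_i^\partial$ at the last level by
definition.

If the data are instead projected in $L^2(\partial\Omega_i)$ onto the traces of
$V_{h,i}$, then Lemma \ref{lem:complete} holds with a larger $\CS$. Indeed, scale a
nonzero trace $g$ so that $g(x)=\max|g|=1$ at some node $x$, and choose
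$\psi=\psi_{i,\ell}^j$ with $\psi(x)>0$. The Lipschitz constant of $g$ is
$\lesssim h^{-1}$, so $\operatorname{Re}g>0$ on the support of $\psi$ if
$2^{-\ell}H/h$ is small enough. Then $(g,\psi)_{\partial\Omega_i}\neq0$. Thus no
nonzero trace is orthogonal to $V_{i,\ell}$, and the projection maps $V_{i,\ell}$ onto
the whole trace space.
\end{remark}

\section{Conclusion}

We have given an elementary proof of the contraction theorem of \cite{FGLW} for the
EMs-HS preconditioner. Under the hypotheses of that theorem, the coarse space is
complete and the coarse problem is uniquely solvable, so the preconditioner is a
direct solver. The experiments in \cite{FGLW} show fast convergence already for
$\ell=1,2$, even when $H/h$ is considerably larger than $2^\ell$. That regime lies
outside the theorem, and results for a modified preconditioner are given in
\cite{FGLL}. Is there a comparably elementary analysis of the original
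preconditioner when $2^\ell\ll H/h$?

\begin{thebibliography}{99}

\bibitem{FGLL}
S.~Fu, S.~Gong, G.~Li, and Y.~Liao.
Robust edge multiscale space based hybrid Schwarz preconditioner for high-frequency
Helmholtz problems. arXiv:2610.41095, 2026.

\bibitem{FGLW}
S.~Fu, S.~Gong, G.~Li, and Y.~Wang.
On edge multiscale space based hybrid Schwarz preconditioner for Helmholtz problems
with large wavenumbers. arXiv:2408.08198, version of August 2024.

\bibitem{FGLW2}
S.~Fu, S.~Gong, G.~Li, and Y.~Wang.
Discrete edge multiscale space based hybrid Schwarz preconditioner for high-frequency
Helmholtz problems. arXiv:2610.19354, 2026.

\bibitem{FuLi}
S.~Fu and G.~Li.
Edge multiscale finite element methods. arXiv:2607.03710, 2026.

\bibitem{FLCG}
S.~Fu, G.~Li, R.~Craster, and S.~Guenneau.
Wavelet-based edge multiscale finite element method for Helmholtz problems in
perforated domains. \emph{Multiscale Model. Simul.}, 19(4):1684--1709, 2021.

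\bibitem{GalkowskiSpence}
J.~Galkowski and E.~A. Spence.
Convergence theory for two-level hybrid Schwarz preconditioners for high-frequency
Helmholtz problems. arXiv:2501.11060, 2025.

\bibitem{GLR}
M.~J. Gander, A.~Loneland, and T.~Rahman.
Analysis of a new harmonically enriched multiscale coarse space for domain
decomposition methods. arXiv:1512.05285, 2015.

\bibitem{GanderSong}
M.~J. Gander and B.~Song.
Complete, optimal and optimized coarse spaces for additive Schwarz.
In \emph{Domain Decomposition Methods in Science and Engineering XXIV}, volume 125 of
\emph{Lect. Notes Comput. Sci. Eng.}, pages 301--309. Springer, Cham, 2018.

\bibitem{GongGrahamSpence}
S.~Gong, I.~G. Graham, and E.~A. Spence.
Convergence of restricted additive Schwarz with impedance transmission conditions for
discretised Helmholtz problems. \emph{Math. Comp.}, 92:175--215, 2023.

\bibitem{HuLi}
Q.~Hu and Z.~Li.
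A novel coarse space applying to the weighted Schwarz method for Helmholtz equations.
arXiv:2402.06905, 2024.

\bibitem{KimnSarkis}
J.-H. Kimn and M.~Sarkis.
Restricted overlapping balancing domain decomposition methods and restricted coarse
problems for the Helmholtz problem.
\emph{Comput. Methods Appl. Mech. Engrg.}, 196:1507--1514, 2007.

\bibitem{LXZZ}
P.~Lu, X.~Xu, B.~Zheng, and J.~Zou.
Two-level hybrid Schwarz preconditioners for the Helmholtz equation with high wave
number. arXiv:2408.07669, 2024.

\bibitem{MASZ}
C.~Ma, C.~Alber, R.~Scheichl, and Y.~Zhang.
Two-level restricted additive Schwarz preconditioner based on multiscale spectral
generalized FEM for heterogeneous Helmholtz problems. arXiv:2409.06533, 2024.

\bibitem{Melenk}
J.~M. Melenk.
\emph{On Generalized Finite Element Methods}. PhD thesis, University of Maryland, 1995.

\bibitem{Schatz}
A.~H. Schatz.
An observation concerning Ritz--Galerkin methods with indefinite bilinear forms.
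\emph{Math. Comp.}, 28:959--962, 1974.

\bibitem{Wu}
H.~Wu.
Pre-asymptotic error analysis of CIP-FEM and FEM for the Helmholtz equation with high
wave number. Part I: linear version. \emph{IMA J. Numer. Anal.}, 34(3):1266--1288, 2014.

\end{thebibliography}
\end{document}
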